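\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref,amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}

\begin{document}

\title{Convergence of interpolation by exponential functions and Gaussian RBFs via Rolle's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yarotsky's theorem that univariate interpolation by exponential functions or by Gaussian radial basis functions converges exponentially, on arbitrary nodes, for functions with a large enough domain of analyticity.
The original proof rests on the Harish-Chandra-Itzykson-Zuber integral; ours needs only Rolle's theorem and Cauchy's estimates.
We then deduce the convergence of optimization by expected improvement, and derive an elementary closed-form expression for the interpolation error.
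\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns interpolation on a segment $[a,b]$ by exponential functions and by Gaussian radial basis functions (RBF), with no assumption on the distribution of the nodes. Such generality is needed when the nodes are produced by an algorithm, as in optimization by expected improvement \cite{jones}.

Most error bounds for Gaussian interpolation apply to functions from the native space of the kernel, all of which are entire; see Madych and Nelson \cite{madych} and, more recently, Karvonen and Suzuki \cite{ks}. The main theorem of Yarotsky's paper \cite[Theorem 2]{yar} is free of this restriction. It says that if $f$ is analytic at all points within a distance greater than $\rho$ from $[a,b]$, then the error of interpolation on any $n$ nodes is $O(((b-a)/\rho)^n)$, just as for polynomials.

The only proof known to us is the original one. It writes the error as a ratio of two determinants and turns both into integrals over unitary groups by the Harish-Chandra-Itzykson-Zuber (HCIZ) formula \cite{harish,iz}. The Haar measure on the larger group is then decomposed, and the resulting identity is extended from exponentials to general $f$ by density. Finally, the two integrands are compared using a trace inequality and the interlacing of eigenvalues. Floater \cite{floater} has recently shown that the HCIZ formula can be avoided in estimating a single exponential determinant, by means of a recursive multiple integral, but he does not treat the convergence of interpolation.

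The error can also be approached through the operator $L=\prod_{k=1}^n(\frac{d}{dx}-t_k)$, which annihilates the basis functions $e^{t_kx}$. In these terms Ali and P\'ales \cite{ali} give an integral remainder, and Kounchev and Render \cite{kr} give explicit spline error bounds for orders two and four. For the convergence theorem one needs a bound with the right dependence on the order $n$. Two classical arguments suggest themselves, and neither is enough alone. The first applies Rolle's theorem to the factors of $L$, as in P\'olya \cite{polya}, and inverts them one at a time; this loses a factor $n!$. The second, due to de la Vall\'ee Poussin \cite{vp}, treats $L$ as a perturbation of $d^n/dx^n$ on functions with $n$ zeros; this keeps the factorial, but in general works only on segments of length $O(1/n)$.

Our observation is that the two arguments complement each other. We apply the factors of $L$, suitably scaled, to the error one after another, and look at the largest of the resulting functions. The polynomial remainder formula shows that it occurs within a bounded number of steps from the end. Over a bounded number of steps, inverting the factors one at a time costs only a constant.

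This argument is given in Section \ref{sec:2}. In Section \ref{sec:3} we combine it with Cauchy's estimates, used as in \cite{yar}, and obtain the convergence theorem. These two sections contain the whole proof; it involves no determinants, multiple integrals or eigenvalues.

The remaining sections are supplements dealing with the other two theorems of \cite{yar}. Section \ref{sec:4} gives the application to expected improvement, and Section \ref{sec:5} an exact formula for the error.

\section{An interpolation error bound}\label{sec:2}

Fix a segment $[a,b]$ of length $\ell=b-a>0$, and let $\|\cdot\|$ be the maximum norm on it. Given distinct nodes $x_1,\ldots,x_n\in[a,b]$, the interpolant $I_nf$ is the linear combination of $n$ basis functions that agrees with $f$ at the nodes. As in \cite{yar}, we consider three bases, with $k=1,\ldots,n$:
\begin{itemize}
\item \emph{exponential functions} $e^{t_kx}$ with distinct real $t_k$ (interpolation $I^{\rm e}_n$);
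\item \emph{Gaussian RBFs} $e^{-(x-x_k)^2/2}$ (interpolation $I^{\rm g}_n$);
\item \emph{monomials} $x^{k-1}$ (interpolation $I^{\rm p}_n$).
\end{itemize}

We recall the usual polynomial remainder estimate. If a real function $g\in C^m[a,b]$ vanishes at distinct points $y_1,\ldots,y_m\in[a,b]$, then
\begin{equation}\label{eq:poly}
|g(x)|\le\frac{\prod_{j=1}^m|x-y_j|}{m!}\,\|g^{(m)}\|,\qquad x\in[a,b].
\end{equation}
Indeed, for $x\notin\{y_j\}$ choose $\kappa$ so that $g(y)-\kappa\prod_j(y-y_j)$ also vanishes at $y=x$. By Rolle's theorem, $g^{(m)}$ then takes the value $\kappa\, m!$.

The key step is to show that the derivative in \eqref{eq:poly} can be replaced by the operator
\begin{equation*}
L=\prod_{k=1}^n\Big(\frac{d}{dx}-t_k\Big),
\end{equation*}
at the cost of a factor growing at an arbitrarily small exponential rate.

\begin{theor}\label{thm:1}
Let $t_1,\ldots,t_n\in[-R,R]$, and let $u\in C^n[a,b]$ vanish at distinct points $x_1,\ldots,x_n\in[a,b]$. Then for any $\lambda>0$ and $x\in[a,b]$
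\begin{equation}\label{eq:key}
|u(x)|\le C\Big(1+\frac R\lambda\Big)^n\,\frac{\prod_{k=1}^n|x-x_k|}{n!}\,\|Lu\|,
\end{equation}
where $C$ depends only on $\ell$, $R$ and $\lambda$.
\end{theor}

\begin{proof}
We may assume that $u$ is real: for a given $x$, replace $u$ by $\operatorname{Re}(\theta u)$, where $|\theta|=1$ and $\theta u(x)=|u(x)|$. We may also assume that $u\not\equiv0$.

Define functions $u_m\in C^m[a,b]$ by
\begin{equation}\label{eq:chain}
u_n=u,\qquad \lambda u_{m-1}=u_m'-t_mu_m,\quad m=n,\ldots,1,
\end{equation}
so that $u_0=\lambda^{-n}Lu$, and put
\begin{equation*}
M=\max_{0\le m\le n}\|u_m\|>0.
\end{equation*}
Since $(e^{-t_mx}u_m)'=\lambda e^{-t_mx}u_{m-1}$, Rolle's theorem shows successively that each $u_m$ has at least $m$ distinct zeros in $[a,b]$. Integrating the same identity from a zero $z$ of $u_m$ gives $u_m(x)=\lambda\int_z^xe^{t_m(x-y)}u_{m-1}(y)\,dy$, and hence
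\begin{equation}\label{eq:step}
\|u_m\|\le\lambda\ell e^{R\ell}\,\|u_{m-1}\|,\qquad 1\le m\le n.
\end{equation}
Differentiating \eqref{eq:chain} gives $u_m^{(k+1)}=\lambda u_{m-1}^{(k)}+t_mu_m^{(k)}$ for $k<m$, so by induction on $k$
\begin{equation}\label{eq:der}
\|u_m^{(k)}\|\le(\lambda+R)^kM,\qquad 0\le k\le m\le n.
\end{equation}

Now take an index $m$ with $\|u_m\|=M$. As $u_m$ has $m$ zeros, \eqref{eq:poly} and \eqref{eq:der} yield
\begin{equation*}
M\le\frac{\ell^m(\lambda+R)^m}{m!}\,M.
\end{equation*}
The fraction tends to $0$ as $m\to\infty$, so $m\le N$ for some $N$ depending only on $\ell(\lambda+R)$. Applying \eqref{eq:step} $m$ times, we get
\begin{equation*}
M\le C\|u_0\|=C\lambda^{-n}\|Lu\|,\qquad C=(1+\lambda\ell e^{R\ell})^N.
\end{equation*}
By \eqref{eq:der} with $k=m=n$, it follows that $\|u^{(n)}\|\le C(1+R/\lambda)^n\|Lu\|$. Inserting this in \eqref{eq:poly} for $g=u$ proves \eqref{eq:key}.
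\end{proof}

The operator $L$ annihilates every sum $\sum_kc_ke^{t_kx}$. By \eqref{eq:key}, such a sum vanishes identically if it vanishes at the nodes, and then all $c_k=0$ when the $t_k$ are distinct. Thus $I^{\rm e}_n$ is well-defined. Taking $u=f-I_n^{\rm e}f$, for which $Lu=Lf$, we obtain the desired error bound.

\begin{corol}\label{cor:1}
If $|t_k|\le R$ for all $k$, then for any $f\in C^n[a,b]$ and $\lambda>0$
\begin{equation*}
\|f-I^{\rm e}_nf\|\le C(\ell,R,\lambda)\Big(1+\frac R\lambda\Big)^n\frac{\ell^n}{n!}\,\|Lf\|.
\end{equation*}
\end{corol}

The same argument with $t_k\equiv0$ gives this bound for $I^{\rm p}_n$. As for the Gaussians, $e^{-(x-x_k)^2/2}$ is a nonzero multiple of $e^{-x^2/2}e^{x_kx}$. Therefore $I_n^{\rm g}$ is well-defined too, and we have the standard reduction (cf.\ \cite{yar})
\begin{equation}\label{eq:g2e}
f-I_n^{\rm g}f=e^{-x^2/2}\big(\widetilde f-I^{\rm e}_n\widetilde f\,\big),\qquad\text{where }\widetilde f(x)=e^{x^2/2}f(x),\quad t_k=x_k.
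\end{equation}

\section{Exponential convergence for analytic functions}\label{sec:3}

In this section we deduce Theorem 2 of \cite{yar} from Corollary \ref{cor:1}. We write $B_r(f)$ for the maximum of $|f|$ on the set $\{z\in\C:\dist(z,[a,b])\le r\}$.

\begin{theor}[Yarotsky]\label{thm:2}
Let $f$ be analytic in a complex domain $\mathcal D\supset[a,b]$, and let $0<\rho<\dist([a,b],\partial\mathcal D)$. Let $x_1,x_2,\ldots$ be distinct points of $[a,b]$, and let $I_n$ be one of $I_n^{\rm e},I_n^{\rm g},I_n^{\rm p}$. For $I_n^{\rm e}$, suppose also that $|t_k|\le R$ for all $k$. Then there is a constant $c=c(f,a,b,\rho,R)$ such that for all $n$
\begin{equation}\label{eq:main}
\sup_{x\in[a,b]}|f(x)-I_nf(x)|\le c\Big(\frac{b-a}{\rho}\Big)^n.
\end{equation}
\end{theor}

\begin{proof}
Fix $r$ with $\rho<r<\dist([a,b],\partial\mathcal D)$, and consider first $I_n^{\rm e}$. Cauchy's estimates give $\|f^{(j)}\|\le j!\,r^{-j}B_r(f)$. Expanding $L$ in powers of $d/dx$, we find
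\begin{equation*}
\frac{\|Lf\|}{n!}\le\frac{B_r(f)}{n!}\sum_{s=0}^n\binom ns R^s\,\frac{(n-s)!}{r^{n-s}}
=\frac{B_r(f)}{r^n}\sum_{s=0}^n\frac{(Rr)^s}{s!}\le\frac{e^{Rr}B_r(f)}{r^n}.
\end{equation*}
Choose $\lambda$ so large that $1+R/\lambda\le r/\rho$. Corollary \ref{cor:1} then gives \eqref{eq:main} with
\begin{equation*}
c=C(\ell,R,\lambda)\,e^{Rr}B_r(f).
\end{equation*}
For $I_n^{\rm p}$ the proof is the same, with $t_k\equiv0$. For $I_n^{\rm g}$, use \eqref{eq:g2e} and apply the exponential case to $\widetilde f$ with $R=\max(|a|,|b|)$.
\end{proof}

\noindent{\bf Remark.} Since $B_r(\widetilde f)\le B_r(e^{z^2/2})B_r(f)$, in all three cases we can take $c=c_0B_r(f)$ with $c_0=c_0(a,b,\rho,r,R)$ independent of $f$ and of the nodes. The value of $c$ is not part of the theorem, and we have not tried to make it small; the proof in \cite{yar} gives a better numerical value.

\section{Application to optimization by expected improvement}\label{sec:4}

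We now recover Theorem 3 of \cite{yar}. Its original proof uses, besides the convergence theorem, a bound on the posterior variance from \cite{yar_ei}. We will see that the required bound is itself a case of Theorem \ref{thm:2}.

Let $f$ be a real function on $[a,b]$, and let $\xi_x$ be the centered Gaussian process with covariance $G_x(y)=e^{-(x-y)^2/2}$. Write $f^*=\min_{[a,b]}f$, $f_n^*=\min_{k\le n}f(x_k)$ and $s_+=\max(s,0)$. Starting from any $x_1\in[a,b]$, the algorithm takes for $x_{n+1}$ a maximizer over $[a,b]$ of the expected improvement
\begin{equation*}
\mathfrak I_n(x)=\mathsf E\big((f_n^*-\xi_x)_+\,\big|\,\xi_{x_k}=f(x_k),\ k=1,\ldots,n\big).
\end{equation*}
This function vanishes at the existing nodes. It is positive elsewhere, because the conditional variance is positive there. Hence the nodes are distinct.

\begin{theor}[Yarotsky]\label{thm:3}
If $f$ is real on $[a,b]$ and satisfies the assumptions of Theorem \ref{thm:2} with $\rho>b-a$, then $f_n^*-f^*=O\big(((b-a)/\rho)^n\big)$.
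\end{theor}

\begin{proof}
By the formulas for Gaussian conditioning, the conditional mean and variance of $\xi_x$ are
\begin{equation*}
m_n(x)=I_n^{\rm g}f(x),\qquad\sigma_n^2(x)=G_x(x)-(I^{\rm g}_nG_x)(x).
\end{equation*}
The functions $G_x$ are entire, with $B_r(G_x)\le e^{r^2/2}$ for all $r$ and all real $x$. Apply Theorem \ref{thm:2} to $f$, and also to $G_x$ with $\rho^2/\ell$ in place of $\rho$. By the Remark, the constant in the second application is uniform in $x$, so
\begin{equation*}
\delta_n:=\|f-m_n\|+\|\sigma_n\|=O\big((\ell/\rho)^n\big).
\end{equation*}
As in \cite{yar}, we use that $s\mapsto(f_n^*-s)_+$ is 1-Lipschitz. This gives $|\mathfrak I_n(x)-(f_n^*-f(x))_+|\le\delta_n$ on $[a,b]$. If $x^*$ minimizes $f$, then
\begin{equation*}
f_n^*-f_{n+1}^*=(f_n^*-f(x_{n+1}))_+\ge\mathfrak I_n(x_{n+1})-\delta_n\ge\mathfrak I_n(x^*)-\delta_n\ge f_n^*-f^*-2\delta_n.
\end{equation*}
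Thus $f_{n+1}^*-f^*\le2\delta_n$.
\end{proof}

\section{An exact formula for the error}\label{sec:5}

Our proof of convergence bypasses the closed-form expression for the error in \cite[Theorem~1]{yar}. For completeness we show that this expression has an elementary form, which follows from the fundamental theorem of calculus.

Let $x_1<\ldots<x_n$, and let $x$ be different from the nodes. We use the following notation:
\begin{itemize}
\item $z_0<\ldots<z_n$ are the points $x,x_1,\ldots,x_n$ in increasing order;
\item $Q=[z_0,z_1]\times\cdots\times[z_{n-1},z_n]$, and $q(\mathbf y)=\sum_{j=0}^nz_j-\sum_{j=1}^ny_j\in[z_0,z_n]$ for $\mathbf y\in Q$;
\item $\Delta(\mathbf y)=\det(e^{t_ky_j})_{k,j=1}^n$ and $w(x)=\prod_{k=1}^n(x-x_k)$.
\end{itemize}
With $\mathbf x=(x_1,\ldots,x_n)$ we have $\Delta(\mathbf x)\ne0$, since $I_n^{\rm e}$ is well-defined.

\begin{theor}\label{thm:4}
For any $f\in C^n[z_0,z_n]$,
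\begin{equation}\label{eq:box}
f(x)-I_n^{\rm e}f(x)=\frac{\operatorname{sgn}w(x)}{\Delta(\mathbf x)}\int_Q\Delta(\mathbf y)\,(Lf)(q(\mathbf y))\,d\mathbf y.
\end{equation}
\end{theor}

\begin{proof}
Let $u=f-I_n^{\rm e}f$ and $F(\mathbf y)=\Delta(\mathbf y)u(q(\mathbf y))$. On the term of $F$ corresponding to a permutation $\pi$ in the expansion of $\Delta$, the derivative $\partial/\partial y_j$ acts by applying $t_{\pi(j)}-d/dq$ to $u$. Therefore
\begin{equation*}
\frac{\partial^nF}{\partial y_1\cdots\partial y_n}=(-1)^n\Delta(\mathbf y)\,(Lf)(q(\mathbf y)).
\end{equation*}
The integral of the left side over $Q$ is the alternating sum of the values of $F$ at the vertices. At a vertex with two equal coordinates, $\Delta=0$. Every other vertex is obtained by omitting one point $z_i$ from $z_0,\ldots,z_n$; it has sign $(-1)^i$, and $q=z_i$ there. As $u$ vanishes at the nodes, only the vertex with $z_i=x$ contributes, and the sum equals $(-1)^i\Delta(\mathbf x)u(x)$. It remains to note that $(-1)^{n-i}=\operatorname{sgn}w(x)$.
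\end{proof}

For exponential $f$, formula \eqref{eq:box} amounts to the determinant recursion in \cite[Lemma 1]{floater}. Its polynomial counterpart is Floater's divided difference identity, stated in \cite[Section 7]{floater}.

Unitary integrals enter only if one wishes to rewrite \eqref{eq:box} in the form given in \cite{yar}. Let $V(\mathbf y)=\prod_{i<j}(y_j-y_i)$, $T=\operatorname{diag}(t_1,\ldots,t_n)$, $X=\operatorname{diag}(\mathbf x)$ and $\widetilde X=\operatorname{diag}(x,\mathbf x)$. For a unit vector $\mathbf v\in\C^{n+1}$, let $P_{\mathbf v}$ be an isometry of $\C^n$ onto $\mathbf v^\perp$. We use two known facts.
\begin{itemize}
\item For a Hermitian matrix $Y$ with distinct eigenvalues $\mathbf y$, the Haar integral $Z(Y)=\int_{\mathbb U(n)}e^{\tr(TU^\dagger YU)}dU$ equals $\Delta(\mathbf y)/V(\mathbf y)$ times a nonzero factor depending only on $T$ \cite{harish,iz}.
\item If $\mathbf v$ is uniformly distributed on the unit sphere $S^{2n+1}$, the ordered eigenvalues $\mathbf y$ of $P_{\mathbf v}^\dagger\widetilde XP_{\mathbf v}$ have density $n!\,V(\mathbf y)/V(z_0,\ldots,z_n)$ on $Q$ \cite{bar}.
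\end{itemize}
Comparing traces gives $q(\mathbf y)=\mathbf v^\dagger\widetilde X\mathbf v$. Since $V(z_0,\ldots,z_n)=|w(x)|V(\mathbf x)$, formula \eqref{eq:box} becomes
\begin{equation*}
f(x)-I_n^{\rm e}f(x)=\frac{w(x)}{n!\,Z(X)}\int_{S^{2n+1}}Z(P_{\mathbf v}^\dagger\widetilde XP_{\mathbf v})\,(Lf)(\mathbf v^\dagger\widetilde X\mathbf v)\,d\mathbf v,
\end{equation*}
with normalized measure $d\mathbf v$. This is Theorem 1 of \cite{yar}.

\end{document}
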